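\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\C}{\mathcal{C}}

\title{Which Delay-Dependent Step Sizes Are Safe for\\ Distributed Asynchronous Dual Free SDCA?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Huo and Huang analyzed an asynchronous dual free coordinate ascent method whose step size and complexity deteriorate quadratically in the maximum delay $\tau$. We determine how far this dependence can be improved for convex losses, when $K$ workers report in an arbitrary order and the step size may be any function of the delay. One explicit quantity decides whether such a rule is stable. Below an absolute constant, the method converges linearly. Above a polylogarithmic threshold, it diverges on ridge regression with a polynomial condition number, and logarithmically many workers are enough for this. As a consequence, the best constant step size needs $\tilde\Theta(\kappa\tau^{3/2}/\sqrt K)$ server steps per digit of accuracy when the condition number $\kappa$ is large. No rule that discounts stale messages does better. A rule that gives stale messages \emph{more} weight needs only $\Theta(\kappa\tau)$ steps, which is optimal among all rules.
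\end{abstract}

\section{Introduction}
We study the regularized problem
\begin{equation}\label{primal}
\min_{w\in\R^d}P(w):=\frac1n\sum_{i=1}^n\phi_i(w)+\frac\lambda2\|w\|^2,
\end{equation}
where the losses are convex and $L$-smooth and the samples are split over $K$ workers. We write $\kappa=L/\lambda$.

In \cite{huo}, Huo and Huang proposed Dis-dfSDCA, a parameter server version of dual free stochastic dual coordinate ascent \cite{dfsdca}. Each worker processes $H$ samples at a time, and the server applies each message on arrival. For delays at most $\tau$, they use the step size $1/(4HL\tau^2+\lambda n+2L)$ and state a bound of $O((\kappa\tau^2+(\kappa+n)/H)\log(1/\varepsilon))$ outer iterations. Their analysis treats the sampled directions as unbiased for $\nabla P$. This fails when the data are partitioned and some workers report less often than others.

More is known about asynchronous SGD. For a fixed delay, the dependence on $\tau$ is linear \cite{arjevani}. In \cite{koloskova}, the authors reduced it to $\sqrt{K\tau}$ for constant step sizes, and \cite{asgrad} obtained the same factor for heterogeneous data and arbitrary arrivals, up to a heterogeneity error. A recent preprint \cite{pure} reports that delay-independent constant steps suffice for pure asynchronous SGD. Otherwise, the standard way to remove $\tau$ is to give stale messages smaller steps \cite{zhang,koloskova,mishchenko,wu}. One might therefore expect that Dis-dfSDCA also tolerates a delay-independent step, or that discounting stale messages repairs it. We show that both expectations are false.

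Let a message of age $a$, which is its delay plus one, be applied with step size $\eta(a)$. Define
\begin{equation}\label{theta}
g(a)=KLH\,\eta(a),\qquad \Theta(\eta)=\max_{K\le a\le a'\le\tau}\ g(a)\,g(a')\,\frac{a'}{a}.
\end{equation}
We prove linear convergence when $\Theta(\eta)\le1/196$ (Theorem \ref{upper}). Our main result is a ridge regression problem on which the method diverges when $\Theta(\eta)\ge C\log^5(2\tau/K)$ (Theorem \ref{lower}). It applies to every function $\eta$, monotone or not, and it needs only $O(\log(2\tau/K))$ workers and dimensions. To our knowledge, no such two-sided criterion was known. For large $\kappa$ it gives the following worst-case costs (Theorem \ref{rates}), where $\tilde\Theta$ hides powers of $\log(2\tau/K)$.

\begin{center}
\begin{tabular}{ll}
\toprule
Class of rules & Server steps per digit, best rule in the class\\
\midrule
$\eta(a)\propto1/\max\{a,K\}$ & $\tilde\Theta(\kappa\tau^2/K)$\\
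constant rules & $\tilde\Theta(\kappa\tau^{3/2}/\sqrt K)$\\
all non-increasing rules & $\tilde\Theta(\kappa\tau^{3/2}/\sqrt K)$\\
all rules & $\Theta(\kappa\tau)$, attained by $\eta(a)\propto\max\{a,K\}$\\
\bottomrule
\end{tabular}
\end{center}

In the example, fast workers reverse the error vector with almost no loss of length. The stragglers then apply corrections computed before the reversal, and these enlarge the error. Turning a vector by projecting it on nearby lines, each an intersection of subspaces, is the device behind the divergent products of projections of Paszkiewicz, Kopeck\'a and M\"uller \cite{pasz,km,kp}. Those constructions do not control the length of the product. We need a loss of $\sigma$ in nearly $1/\sigma$ time from few subspaces. We get it by repeated folding, an idea borrowed from the polyhedral approximation of the disc by Ben-Tal and Nemirovski \cite{btn}. The upper bound combines the dual ascent inequality of \cite{sdca} with a weighted form of the counting argument of \cite{koloskova}. Rescaling asynchronous SGD for unequal worker speeds is studied in \cite{rescaled}, and our increasing rule is in the same spirit.

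\section{Preliminary}
The algorithm never evaluates a conjugate function, but our analysis does. For $\alpha=(\alpha_1,\dots,\alpha_n)$ with $\alpha_i\in\R^d$, let
\[
w(\alpha)=\frac1{\lambda n}\sum_i\alpha_i,\qquad
D(\alpha)=-\frac1n\sum_i\phi_i^*(-\alpha_i)-\frac\lambda2\|w(\alpha)\|^2 .
\]
Weak duality gives $D(\alpha)\le P^*:=\min P$. When $D(\alpha)$ is finite, put
$\psi_i(w)=\phi_i(w)+\phi_i^*(-\alpha_i)+\langle\alpha_i,w\rangle$. Then
\begin{equation}\label{gap}
P(w(\alpha))-D(\alpha)=\frac1n\sum_i\psi_i(w(\alpha)).
\end{equation}
Each $\psi_i$ is non-negative and $L$-smooth, with gradient $\nabla\phi_i+\alpha_i$. Hence, for all $w$ and $\hat w$,
\begin{equation}\label{self}
\|\nabla\phi_i(\hat w)+\alpha_i\|^2\le2L\psi_i(\hat w),\qquad
\psi_i(w)\le2\psi_i(\hat w)+L\|w-\hat w\|^2 .
\end{equation}

\section{Dis-dfSDCA with Delay-Dependent Step Sizes}
There are $K\ge2$ workers with $n/K$ samples each, and $1\le H\le n/K$. A \emph{schedule} is a fixed sequence $k_0,k_1,\dots$, where worker $k_t$ reports at server step $t$ and then receives $w^{t+1}$. Its report was computed at the iterate $w^{d(t)}$ that it held. Here $d(t)-1$ is the time of its previous report, and $d(t)=0$ for a first report. We call $J_t=\{d(t),\dots,t\}$ a \emph{job} and $a_t=|J_t|$ its \emph{age}.

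A \emph{rule} is a function $\eta:\{1,\dots,\tau\}\to(0,\infty)$. Write $\eta_t=\eta(a_t)$ and $\gamma_t=LH\eta_t$. The method starts from $w^0=0$ and $\alpha^0=0$. At step $t$ it uses an independent, uniformly random set $I_t$ of $H$ samples of worker $k_t$:
\begin{equation}\label{alg}
v_i=\nabla\phi_i(w^{d(t)})+\alpha_i^t,\qquad
\alpha_i^{t+1}=\alpha_i^t-\eta_t\lambda n\,v_i\ \ (i\in I_t),\qquad
w^{t+1}=w^t-\eta_t\sum_{i\in I_t}v_i .
\end{equation}
The other $\alpha_i$ are unchanged, so $w^t=w(\alpha^t)$ throughout. To implement a general rule, the server returns the scalar $\eta_t$ together with $w^{t+1}$. A constant rule gives the updates of \cite{huo}. We omit the periodic broadcast of \cite{huo}, whose purpose is to bound the delay, and assume the bound directly.

\section{Convergence Analysis}
\begin{assumption}[Losses]\label{loss}
Each $\phi_i$ is convex and non-negative, and $\nabla\phi_i$ is $L$-Lipschitz.
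\end{assumption}
\begin{assumption}[Delay]\label{delay}
Every worker reports at least once in every $\tau$ consecutive steps.
\end{assumption}
Thus $K\le\tau$ and $a_t\le\tau$. Each step belongs to exactly one job of each worker, so the long-run average age is $K$. We abbreviate $\Theta=\Theta(\eta)$ and $\ell=\log_2(2\tau/K)$. The lemmas are proved in the appendix.

\subsection{Stable Case}
In this subsection the rule satisfies
\begin{equation}\label{safe}
\eta(a)=\eta(K)\ \text{ for }a<K,\qquad \max_a\eta(a)\le\frac1{\lambda n},\qquad \Theta\le\frac1{196}.
\end{equation}
Let $\psi_i^t$ denote $\psi_i$ at $\alpha^t$, and define
\[
u_t=\Big(\eta_t\sum_{i\in I_t}\psi_i^t(w^{d(t)})\Big)^{1/2},\qquad U_t=\frac1K\sum_{s\in J_t}u_s^2 .
\]

\begin{lemma}\label{ascent}
Under Assumptions \ref{loss} and \ref{delay} and condition \eqref{safe},
\begin{align}
\sum_{s\in J_t}\|w^{s+1}-w^s\|&\le\sqrt{6\Theta U_t/\gamma_t},\label{move}\\
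D(\alpha^{t+1})-D(\alpha^t)&\ge\lambda\Big(\frac78u_t^2-\frac18U_t\Big).\label{rise}
\end{align}
\end{lemma}

\begin{theorem}\label{upper}
Suppose Assumptions \ref{loss} and \ref{delay} and condition \eqref{safe} hold. Let $\nu=\min_{K\le a\le\tau}\eta(a)/a$ and $b=\tau\nu\lambda HK$. Then, for all $T\ge0$,
\[
\E[P(w^T)-P^*]\le\frac{4\tau P(0)}{b}\Big(1-\frac{3b}{16}\Big)^{\lfloor T/(3\tau)\rfloor}.
\]
\end{theorem}

\begin{proof}
Let $G_t=\E[P(w^t)-D(\alpha^t)]$ and $R_t=\sum_{s\ge\max\{t,0\}}\E u_s^2$. Each step lies in $K$ jobs. So in any sum of distinct terms $U_t$, each $u_s^2$ has total coefficient at most one. Also $D(0)\ge0$, because the losses are non-negative. Summing \eqref{rise} from step $0$ gives $R_0\le4P(0)/(3\lambda)$. Summing it from step $t$ gives
\begin{equation}\label{below}
G_t\ge P^*-\E D(\alpha^t)\ge\lambda\big(R_t-\tfrac14R_{t-\tau}\big).
\end{equation}

Next we bound $G_t$ from above. If $t\in J_s$, the dual variables of worker $k_s$ are the same at times $t$ and $s$. Each of its samples lies in $I_s$ with probability $HK/n$. By \eqref{self} and \eqref{move}, its expected contribution to \eqref{gap} at time $t$ is at most
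\[
\frac{2\,\E u_s^2}{HK\eta_s}+\frac LK\cdot\frac{6\Theta\,\E U_s}{\gamma_s}
\le\frac{\E[2u_s^2+U_s]}{HK\eta_s}.
\]
Job $J_s$ contains $a_s\le\eta_s/\nu$ times $t$. All jobs that meet $[T,T+\tau)$ lie in $[T-\tau,T+2\tau)$. Therefore
\begin{equation}\label{above}
\sum_{t=T}^{T+\tau-1}G_t\le\frac3{\nu HK}\,(R_{T-\tau}-R_{T+2\tau}).
\end{equation}
Since $R_t$ is non-increasing, \eqref{below} and \eqref{above} imply
$b(R_{T+2\tau}-\frac14R_{T-\tau})\le3(R_{T-\tau}-R_{T+2\tau})$.
We have $b\le\eta(\tau)\lambda n\le1$, so $R_{T+2\tau}\le(1-3b/16)R_{T-\tau}$. Iterate this inequality and use $G_T\le3R_{T-\tau}/(\nu HK)$.
\end{proof}

For a constant rule, $\Theta=(\eta LH)^2K\tau$. So the term $HL\tau^2$ in the step size of \cite{huo} can be replaced by $HL\sqrt{K\tau}$, for every order of arrival.

\subsection{Unstable Case}
We use ridge regression problems in which all samples of worker $k$ have the loss
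\[
\frac L2\big(\langle c_k,w\rangle-y_k\big)^2,\qquad\|c_k\|\le1 .
\]
A worker with $c_k=0$ and $y_k=0$ is \emph{idle}: its reports change nothing. Let $\bar w^t=\E w^t$, and let $\bar\alpha_k$ be the expected average of the dual variables of worker $k$. By linearity, a report of worker $k$ at step $t$ acts as
\begin{equation}\label{mean}
\bar v=Lc_k\big(\langle c_k,\bar w^{d(t)}\rangle-y_k\big)+\bar\alpha_k,\qquad
\bar w^{t+1}=\bar w^t-\eta_tH\bar v,\qquad
\bar\alpha_k\leftarrow\bar\alpha_k-\frac{g(a_t)}\kappa\bar v .
\end{equation}
Since $\E P(w^t)\ge\frac\lambda2\|\bar w^t\|^2$, it is enough to make $\bar w^t$ unbounded. The first lemma deals with large steps.

\begin{lemma}\label{large}
If $g(a)>4$ for some $K\le a\le\tau$, then $\bar w^t$ is unbounded for some one-dimensional ridge regression problem and some periodic schedule satisfying Assumption \ref{delay}.
\end{lemma}

The second lemma obtains exponentially many nearby lines as well-conditioned intersections of few hyperplanes.

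\begin{lemma}\label{fold}
Let $r\ge2$ and $N=2^r$. In $\R^{r+1}$ there are unit vectors $z_0=e_1,z_1,\dots,z_N=-e_1$ and sets $\C_0,\dots,\C_N$, each consisting of $r$ vectors of norm at most one, such that:
\begin{enumerate}
\item[(i)] $\|z_{j+1}-z_j\|\le4\sqrt r/N$;
\item[(ii)] $\C_j\perp z_j$, and $\sum_{c\in\C_j}\langle c,x\rangle^2\ge\|x\|^2/(8r^2)$ for all $x\perp z_j$;
\item[(iii)] the union $\C=\bigcup_j\C_j$ has at most $4r$ elements.
\end{enumerate}
\end{lemma}

The third lemma shows that workers reporting in turn compute the projection on such a line, whatever stale iterates they start with.

\begin{lemma}\label{phase}
Let $c_1,\dots,c_Q$ have norm at most one and be orthogonal to a unit vector $z$. Suppose $\sum_i\langle c_i,x\rangle^2\ge\mu\|x\|^2$ for all $x\perp z$, where $0<\mu\le Q$. In each round, for $i=1,\dots,Q$ in order, perform
\[
x\leftarrow x-\gamma\langle c_i,\hat x_i\rangle c_i,\qquad\hat x_i\leftarrow x,
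\]
where $0<\gamma\le1/(6Q)$. In the first round, each $\gamma$ may be replaced by any number in $[0,1/(6Q)]$. Suppose the initial point $x^0$ and the initial $\hat x_i$ have norm at most $B$. Then all iterates have norm at most $3B$. Moreover, those produced in round $m\ge2$ are within $3Be^{-\gamma\mu(m-2)/8}$ of $\langle z,x^0\rangle z$.
\end{lemma}

\begin{theorem}\label{lower}
There is an absolute constant $C$ with the following property. Let $K\ge128\ell$ and $\kappa\ge(2\tau/K)^4$, and let $\eta$ be any rule with $\Theta(\eta)\ge C\ell^5$. Then there are a ridge regression problem of dimension at most $17\ell$ and a periodic schedule, satisfying Assumptions \ref{loss} and \ref{delay}, for which $\sup_t\E P(w^t)=\infty$.
\end{theorem}

\begin{proof}
By Lemma \ref{large} we may assume $g\le4$ on $[K,\tau]$. Let $a\le a'$ attain the maximum in \eqref{theta}. Then $g(a')\ge\Theta K/(4\tau)$. Put $K'=\lfloor K/4\rfloor$ and $\sigma=K'g(a')/(16K)$, so that
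\begin{equation}\label{sigma}
\frac{\Theta K}{512\,\tau}\le\frac{g(a')}{128}\le\sigma\le\frac1{16}.
\end{equation}
Let $r\ge2$ be the least integer with $N=2^r\ge128r/\sigma$. By minimality, $N\le256r/\sigma$. Taking $C\ge512$, we have $1/\sigma\le\tau/K$ and hence $r\le16\ell$. Apply Lemma \ref{fold} with this $r$.

\medskip\noindent\emph{The data.}
For each $c\in\C$, give the feature vector $c/2$ to $M=\lfloor K/(8r)\rfloor\ge K/(16r)$ \emph{fast} workers. This uses at most $K/2$ workers. Give the feature vector $e_1/4$ to $K'$ \emph{stragglers}. The remaining workers are idle. Set $y_k=-\langle c_k,e_1\rangle$ and $x^t=\bar w^t+e_1$. Then $x^0=e_1$, and \eqref{mean} becomes
\begin{equation}\label{xrec}
x^{t+1}=x^t-\gamma_t\langle c_k,x^{d(t)}\rangle c_k+\epsilon_t,\qquad\epsilon_t=-\eta_tH\bar\alpha_k,\qquad k=k_t.
\end{equation}

\medskip\noindent\emph{The schedule.}
Let $Q=rM\le K/8$, and put
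\[
\delta=\frac{\sigma}{64(N+1)},\qquad m=2+\Big\lceil\frac{4096\,r^3}{g(a)}\ln\frac3\delta\Big\rceil=O\Big(\frac{r^4}{g(a)}\Big).
\]
The schedule has period $a'$. A period begins with phases $j=0,\dots,N$. Phase $j$ starts with $K$ idle reports, which include every idle worker, and continues with $m$ rounds of $a$ steps each. A round consists of one report from each of the $Q$ fast workers of $\C_j$, in a fixed order, and then $a-Q$ idle reports. The stragglers report once each in the last $K'$ steps of the period. All other steps are idle. The number of steps required is
\[
(N+1)(K+ma)+K'=O\Big(\frac{r^5a}{g(a)g(a')}\Big)=O\Big(\frac{\ell^5a'}{\Theta}\Big),
\]
which is at most $a'$ if $C$ is large. Every worker reports in every period, so Assumption \ref{delay} holds.

Every non-idle report has age at least $K$, and hence $\gamma_t\le4/K$. Fast reports have age exactly $a$ after the first round of a phase. Straggler reports have age exactly $a'$ after the first period.

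Apart from the errors $\epsilon_t$, phase $j$ is the process of Lemma \ref{phase} with $z=z_j$, $\gamma=g(a)/(4K)$ and $\mu=M/(8r^2)$. Indeed, all its steps $\gamma_t/4$ are at most $1/K\le1/(6Q)$. Since $\gamma\mu\ge g(a)/(512r^3)$, our choice of $m$ gives $3e^{-\gamma\mu(m-2)/8}\le\delta$. By linearity, an error $\epsilon_t$ evolves by the same process, with the cyclic order started at the next worker. So it changes each later iterate of the phase by at most $3\|\epsilon_t\|$.

\medskip\noindent\emph{The induction.}
For $q\ge0$ let $A_q=(-1)^q\langle e_1,x^{qa'}\rangle$, so $A_0=1$. We prove the following statements.
\begin{enumerate}
\item[(I1)] At the start of period $q$, the current iterate and those held by non-idle workers have norm at most $2A_q$.
\item[(I2)] At that time, each straggler holds an iterate $\hat x$ with $(-1)^q\langle e_1,\hat x\rangle\ge A_q/2$.
\item[(I3)] All iterates of period $q$ have norm at most $7A_q$.
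\item[(I4)] $A_1\ge0.9$, and $A_{q+1}\ge(1+\sigma/4)A_q$ for $q\ge1$.
\end{enumerate}
Statements (I1) and (I2) hold for $q=0$. Assume them for period $q$, and assume all four for the earlier periods. Then $\sum_{q'\le q}A_{q'}\le5A_q/\sigma$.

We first bound $\epsilon_t$ in period $q$, given that (I3) holds up to time $t$. By \eqref{mean}, each report of a non-idle worker $k$ multiplies $\bar\alpha_k$ by a number in $[0,1]$. It then adds a vector of norm at most $4L/\kappa$ times the norm of the held iterate. Such a worker reports at most $\tau/K$ times per period. Thus
\begin{equation}\label{err}
\|\epsilon_t\|\le\frac4K\cdot\frac4\kappa\cdot\frac\tau K\cdot\frac{35A_q}\sigma
=\frac{560\,\tau A_q}{K^2\kappa\sigma}\le\frac{\sigma A_q}{100\,\tau}.
\end{equation}
The last inequality holds for large $C$, since $(\tau/K)^2/\kappa\le(K/\tau)^2\le(512\sigma/\Theta)^2$ by \eqref{sigma}.

Divide all vectors by $(-1)^qA_q$, so that the period starts with $\langle e_1,x\rangle=1$. Suppose phase $j$ starts at a point $x$, and that $x$ and the held iterates have norm at most $2$. By Lemma \ref{phase} and \eqref{err}, applied step by step, all iterates of the phase have norm at most $6+3\sigma/100\le7$. Those of its last round are within $2\delta+3\sum\|\epsilon_t\|$ of $\langle z_j,x\rangle z_j$, where the sum is over the phase. Over all phases these errors total at most $\sigma/32+3\sigma/100\le\sigma/16$. Projections are non-expansive, so the iterates of the last round of phase $j$ are within $\sigma/16$ of $\pi_jz_j$, where
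\[
1\ge\pi_j:=\prod_{i<j}\langle z_i,z_{i+1}\rangle\ge1-\frac12\sum_{i<N}\|z_{i+1}-z_i\|^2\ge1-\frac{8r}N\ge1-\frac\sigma{16}.
\]
The active workers keep exactly these iterates, which have norm at most $1+\sigma/16$. So the next phase also starts with all norms at most $2$. After phase $N$, the iterate is within $\sigma/8$ of $-e_1$.

Now each straggler adds $-\frac1{16}\gamma_t\langle e_1,\hat x\rangle e_1+\epsilon_t$, where $\frac12\le\langle e_1,\hat x\rangle\le2$ by (I1) and (I2). The weights $\gamma_t/16$ sum to at most $1/16$, and they sum to exactly $\sigma$ if $q\ge1$. Hence every iterate $x$ produced by these reports satisfies
\[
0.98\le1-\sigma/4\le\langle-e_1,x\rangle\le\|x\|\le9/8+\sigma/4\le1.15 .
\]
If $q\ge1$, the last one satisfies $\langle-e_1,x\rangle\ge1-\sigma/4+\sigma/2$. This proves (I3) and (I4). Every non-idle worker now holds an iterate of norm at most $1.15$, and the display gives (I1) and (I2) for period $q+1$.

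By (I4), $A_q$ grows exponentially, and so does $\|\bar w^{qa'}\|$.
\end{proof}

For constant rules, Theorem \ref{lower} gives divergence once $\eta\ge\sqrt C\,\ell^{5/2}/(LH\sqrt{K\tau})$. The step size in Theorem \ref{upper} is thus optimal up to a factor $O(\ell^{5/2})$ when $\kappa$ is large.

\subsection{Optimal Dependence on the Delay}
Let $\T(\eta)$ be the infimum of all $T$ such that $\E[P(w^t)-P^*]=O(e^{-t/T})$ for every problem and schedule satisfying Assumptions \ref{loss} and \ref{delay}. If there is no such $T$, let $\T(\eta)=\infty$. This is the worst-case number of server steps per factor $e$ of accuracy.

\begin{theorem}\label{rates}
There is an absolute constant $c>0$ such that the following hold.
\begin{enumerate}
\item[(a)] If $\kappa\ge16$, then every rule has $\T(\eta)\ge\frac\tau{64}\big(\kappa+\frac n{HK}\big)$. Conversely,
\[
\eta(a)=\frac{\max\{a,K\}}{\tau\,(\lambda n+14KLH)}\qquad\text{has}\qquad\T(\eta)\le16\tau\Big(14\kappa+\frac n{HK}\Big).
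\]
\item[(b)] If $K\ge128\ell$ and $\kappa\ge(2\tau/K)^4$, then every non-increasing rule has
\[
\T(\eta)\ge c\,\Big(\frac{\kappa\tau^{3/2}}{\ell^{5/2}\sqrt K}+\frac{\tau n}{HK}\Big).
\]
Conversely, the constant rule $\eta=1/(\lambda n+14LH\sqrt{K\tau})$ has $\T(\eta)\le16\big(\frac{14\kappa\tau^{3/2}}{\sqrt K}+\frac{\tau n}{HK}\big)$.
\item[(c)] Assume the conditions of (b) and $\kappa\ge n/(HK)$, and let $-1\le p\le1$. The infimum of $\T(\eta)$ over the rules $\eta(a)\propto\max\{a,K\}^p$ lies between $c\,\ell^{-5/2}$ and $224$ times $\kappa\tau(\tau/K)^{(1-p)/2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Under \eqref{safe}, Theorem \ref{upper} gives $\T(\eta)\le16/(\nu\lambda HK)$. The explicit rules in (a) and (b) satisfy \eqref{safe}, with $\nu=\eta(\tau)/\tau$. The rules in (c) also have $\nu=\eta(\tau)/\tau$, and
\begin{equation}\label{power}
\Theta=g(\tau)^2(\tau/K)^{1-p}.
\end{equation}
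Scale such a rule so that $\Theta=1/196$. Then $g\le1/14$, so \eqref{safe} holds because $\kappa\ge n/(HK)$. This proves the three upper bounds.

For the lower bounds, suppose $\T(\eta)<\infty$. Lemma \ref{large} gives $g(\tau)\le4$. Let worker $1$ report at steps $\tau-1,2\tau-1,\dots$. Let the other workers be idle and fill the remaining steps in turn.

First give every sample of worker $1$ the loss $\frac\lambda2(w-1)^2$. Then $w^*=1/(K+1)$ and $\bar\alpha_1=\lambda K\bar w$. By \eqref{mean}, each report of worker $1$ multiplies $\bar w-w^*$ by
\[
1-\eta(\tau)\lambda H(K+1)\ge1-2g(\tau)/\kappa\ge e^{-4g(\tau)/\kappa}.
\]
Since $\E[P(w^t)-P^*]\ge\frac\lambda2(\bar w^t-w^*)^2$, we obtain
\begin{equation}\label{slow}
\T(\eta)\ge\frac{\kappa\tau}{8g(\tau)}\ge\frac{\kappa\tau}{32}.
\end{equation}
Next give this loss to a single sample of worker $1$, and give all other samples the zero loss. With probability $(1-HK/n)^{\lfloor t/\tau\rfloor}$ the sample has not been used before step $t$, and then $w^t=0\ne w^*$. Hence $\T(\eta)\ge\tau n/(2HK)$ if $HK\le n/2$. Otherwise $n/(HK)<2\le\kappa$. Together with \eqref{slow}, this proves (a).

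Under the conditions of (b), Theorem \ref{lower} gives $\Theta<C\ell^5$. For a non-increasing rule, $\Theta\ge g(K)g(\tau)\tau/K\ge g(\tau)^2\tau/K$. Insert the resulting bound on $g(\tau)$ in \eqref{slow} and combine with (a) to get (b). For (c), use \eqref{power} in the same way.
\end{proof}

The proof explains why discounting fails. Only a straggler can update its own dual variables, so its step $g(\tau)$ sets the rate. Stability limits the product $g(K)g(\tau)\tau/K$. The best use of this budget is to shrink the steps of the fast workers.

\section{Conclusion}
For convex losses, the stability of a delay-dependent step size in Dis-dfSDCA is decided by $\Theta(\eta)$, up to a factor $O(\log^5(2\tau/K))$. The quadratic delay dependence in \cite{huo} improves to $\tau^{3/2}/\sqrt K$ with a constant step. Up to logarithms, no discounting of stale messages improves it further. Weighting messages in proportion to their age gives the optimal dependence $\tau$.

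These lower bounds concern the iteration \eqref{alg} under worst-case schedules, and they are not oracle bounds for all algorithms. We have not determined the exact logarithmic factor, or the threshold when $K<128\ell$ or $\kappa<(2\tau/K)^4$.

\appendix
\section{Proofs of the Lemmas}

\begin{proof}[Proof of Lemma \ref{ascent}]
Let $\tilde a_s=\max\{a_s,K\}$. By \eqref{theta}, $\gamma_s\gamma_t\le\Theta K^{-2}\min\{1,\tilde a_s/\tilde a_t\}$. We sum these minima over $s\in J_t$. The first report in $J_t$ of each worker contributes at most one, for a total of at most $K$. Every other report has $J_s\subset J_t$. There are at most $a_t$ such reports, and the jobs of one worker are disjoint. So they satisfy $\sum\tilde a_s\le\sum(a_s+K)\le2Ka_t$, and they contribute at most $2K$. Hence
\[
\gamma_t\sum_{s\in J_t}\gamma_s\le3\Theta/K .
\]
By \eqref{self}, $\|w^{s+1}-w^s\|^2\le\eta_s^2H\sum_{i\in I_s}\|v_i\|^2\le2\gamma_su_s^2$. The Cauchy--Schwarz inequality now gives \eqref{move}.

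Let $\beta=\eta_t\lambda n\le1$ and $\hat w=w^{d(t)}$. For $i\in I_t$ we have $-\alpha_i^{t+1}=(1-\beta)(-\alpha_i^t)+\beta\nabla\phi_i(\hat w)$. Convexity of $\phi_i^*$ and the identity $\phi_i^*(\nabla\phi_i(\hat w))=\langle\nabla\phi_i(\hat w),\hat w\rangle-\phi_i(\hat w)$ give
\[
\phi_i^*(-\alpha_i^t)-\phi_i^*(-\alpha_i^{t+1})\ge\beta\big(\psi_i^t(\hat w)-\langle v_i,\hat w\rangle\big).
\]
In particular, $D(\alpha^t)$ stays finite. Put $\Delta=w^{t+1}-w^t$ and add the change of the quadratic term of $D$. We get
\begin{align*}
\frac{D(\alpha^{t+1})-D(\alpha^t)}\lambda
&\ge u_t^2-\langle w^t-\hat w,\Delta\rangle-\tfrac12\|\Delta\|^2\\
&\ge u_t^2-\|\Delta\|\sum_{s\in J_t}\|w^{s+1}-w^s\|
\ \ge\ u_t^2-\sqrt{12\Theta}\;u_t\sqrt{U_t}.
\end{align*}
Since $\sqrt{12\Theta}\le1/4$, this implies \eqref{rise}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{large}]
Let $Q=K-1$. Workers $1,\dots,Q$ have $c_k=1$, and worker $K$ is idle. Set $y_Q=1$ and all other $y_k=0$. Each period consists of $a-Q$ idle reports followed by workers $1,\dots,Q$ in order.

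Number the non-idle reports so that the first report of worker $Q$ has index $0$, and let $\bar v_j$ be their values in \eqref{mean}. Then $\bar v_0=-L$, and $\bar v_j=0$ for all other $j<Q$. Reports with $j\ge0$ have age $a$. Put $\gamma=g(a)/K$ and $\beta=g(a)/\kappa$. Comparing consecutive reports of one worker gives
\[
\bar v_{j+Q}=(1-\beta)\bar v_j-\gamma(\bar v_j+\dots+\bar v_{j-Q+1})\qquad(j\ge0).
\]
Thus $\sum_{j\ge0}\bar v_j\zeta^j=-L/\chi(\zeta)$, where
$\chi(\zeta)=1-(1-\beta)\zeta^Q+\gamma(\zeta^Q+\dots+\zeta^{2Q-1})$. Note that $\chi(1)=\beta+\gamma Q>0$.

If every root $\zeta_i$ of $\chi$ had $|\zeta_i|\ge1$, then $\chi'(1)/\chi(1)=\sum_i\operatorname{Re}\frac1{1-\zeta_i}\le Q-\frac12$. However,
\[
\chi'(1)-\big(Q-\tfrac12\big)\chi(1)=\frac\beta2+\frac Q2(\gamma Q-2)>0,
\]
because $\gamma Q\ge g(a)/2>2$. So $\chi$ has a root in the open unit disc, and $\bar v_j$ is unbounded. The increments of $\bar w$ are $-\eta(a)H\bar v_j$, so $\bar w^t$ is unbounded too.
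\end{proof}

\begin{proof}[Proof of Lemma \ref{fold}]
Use the coordinates $(x_1,x_2,\xi_1,\dots,\xi_{r-1})$ and the linear forms $h=x_1+x_2$ and $\xi_0=x_2$. For $\theta\in[0,1]$, let $Z(\theta)$ be the point with
\[
h=1,\qquad\xi_0=\theta,\qquad\xi_k=\min\{\xi_{k-1},\,2^{1-k}-\xi_{k-1}\}=\operatorname{dist}(\theta,2^{1-k}\mathbb Z)\quad(1\le k<r).
\]
Then $Z(0)=e_1$, $Z(1)=e_2$ and $\|Z(\theta)\|\ge1/\sqrt2$, and $Z$ is $\sqrt{r+1}$-Lipschitz. For $0\le j\le N/2$, let $z_j$ be $Z(2j/N)$ normalized. Normalization is $\sqrt2$-Lipschitz on $\{\|x\|\ge1/\sqrt2\}$, which gives (i).

Consider the following $r$ pairs of linear forms:
\[
\big\{\xi_k-\xi_{k-1},\ \ \xi_k+\xi_{k-1}-2^{1-k}h\big\}\quad(1\le k<r),\qquad
\big\{\xi_{r-1},\ \ \xi_{r-1}-2^{1-r}h\big\}.
\]
Each form has norm at most $2$, so it can be written as $2\langle c,\cdot\rangle$ with $\|c\|\le1$. In every pair, at least one form vanishes at $Z(2j/N)$. Choose one such form from each pair, and let $\C_j$ consist of the corresponding vectors $c$.

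Given $x\perp z_j$, let $x'=x-h(x)Z(2j/N)$. Then $\|x\|\le\|x'\|$ and $h(x')=0$, and the chosen forms have the same values at $x$ and $x'$. At $x'$ these values are $\xi_{r-1}$ and $\xi_k\pm\xi_{k-1}$. By back-substitution, each of $\xi_{r-1},\dots,\xi_0$ has absolute value at most $2\sum_{c\in\C_j}|\langle c,x\rangle|$ at $x'$. Since $x_1'=-x_2'=-\xi_0(x')$, this bounds all $r+1$ coordinates. Therefore
\[
\|x\|^2\le4r(r+1)\sum_{c\in\C_j}\langle c,x\rangle^2\le8r^2\sum_{c\in\C_j}\langle c,x\rangle^2,
\]
which is (ii).

For $N/2<j\le N$, obtain $z_j$ and $\C_j$ from $z_{j-N/2}$ and $\C_{j-N/2}$ by the rotation $e_1\mapsto e_2$, $e_2\mapsto-e_1$. This preserves (i) and (ii). Each half of the path uses at most $2r$ vectors, which gives (iii).
\end{proof}

\begin{proof}[Proof of Lemma \ref{phase}]
We may take $B=1$. All updates are orthogonal to $z$, so $\langle z,x\rangle$ is constant. For an update, write $\rho=\langle c_i,\hat x_i\rangle$. Let $F_l$ be the sum of $\rho^2$ over round $l$. Let $X_l$ be the component orthogonal to $z$ of the iterate at the end of round $l$, and put $Y_l=\|X_l\|^2+\gamma F_l$.

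During the first two rounds, all norms are at most $(1+\frac1{6Q})^{2Q}\le e^{1/3}$. Hence $Y_2\le\frac76e^{2/3}<2.3$.

Let $l\ge2$. The iterate travels a distance of at most $\gamma\sqrt{QF_l}$ in round $l$. Every $\hat x_i$ used in round $l+1$ was produced in round $l$. So an update in round $l+1$ changes $\|x\|^2$ by at most
\[
-2\gamma\rho^2+2\gamma|\rho|\,\|x-\hat x_i\|+\gamma^2\rho^2
\le-2\gamma\rho^2+2\gamma^2|\rho|\big(\sqrt{QF_l}+\sqrt{QF_{l+1}}\big).
\]
Summing over the round and using $\gamma Q\le1/6$, we get
\[
\|X_{l+1}\|^2-\|X_l\|^2\le-2\gamma F_{l+1}+\gamma^2Q(F_l+3F_{l+1})\le-\tfrac32\gamma F_{l+1}+\tfrac16\gamma F_l .
\]
Each of these $\hat x_i$ is within $\gamma\sqrt{QF_l}$ of the iterate at the end of round $l$. Thus
\[
\mu\|X_l\|^2\le\sum_i\langle c_i,X_l\rangle^2\le2F_{l+1}+2\gamma^2Q^2F_l\le2F_{l+1}+\tfrac1{18}F_l .
\]
Combining the last two displays and using $\gamma\mu\le1/6$ gives
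\[
Y_{l+1}\le\Big(1-\frac{\gamma\mu}4\Big)\|X_l\|^2+\frac{\gamma F_l}5\le\Big(1-\frac{\gamma\mu}4\Big)Y_l .
\]
For any iterate produced in round $m\ge2$, the component orthogonal to $z$ therefore has norm at most
\[
\|X_m\|+\gamma\sqrt{QF_m}\le(1+6^{-1/2})\sqrt{Y_m}\le2.2\,e^{-\gamma\mu(m-2)/8}.
\]
Its component along $z$ has norm at most one, and both claims follow.
\end{proof}

\end{document}
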